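# Safety Polarization When Crashes Are Inevitable: Exact Conditions and an Exponential Lower Bound for Finite MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

The MaxSafe framework of Fan et al. (2025) minimizes the probability of ever crashing before it maximizes return. Its practical rule adds a polarization term $f(1-\psi)$ to the Q-function, where $\psi$ estimates that probability. We determine how far the tabular rule can be pushed in finite MDPs where every policy eventually crashes, so that MaxSafe itself places no constraint on safety. We consider uniform sampling with Robbins–Monro steps, and a fixed exploratory behavior policy with harmonic steps. Under either scheme, the learned policy eventually minimizes the long-run hazard rate among stationary policies in every such MDP if and only if $f(\lambda z)-f(z)\to\infty$ as $z\downarrow0$ for all $\lambda>1$. No irreducibility is needed. Under the second scheme, we characterize the functions that also maximize return among the safest policies whenever the MDP is irreducible. The function $-\log^2z$ qualifies, but neither family proposed by Fan et al. does. Without irreducibility, no function achieves both goals. Finally, with $S\ge2$ states, $A\ge2$ actions and optimal hazard $h\le1/2$, any generative-model learner needs $\Omega\big(A/(h(2\varepsilon)^S)\big)$ samples in the worst case to find a deterministic stationary policy of hazard at most $(1+\varepsilon)h$, for $\varepsilon\le1/4$. This is tight up to the constant in the base and a logarithmic factor.

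## 1. Introduction

A system that runs indefinitely under persistent noise often cannot avoid failure forever. A controller that crashes once in a million steps is still much safer than one that crashes once in fifty, although both crash with probability one. The MaxSafe objective of Fan et al. (2025) cannot separate them. When every policy eventually crashes, the optimal state-action reachability estimation function (SA-REF) is $\psi^*\equiv1$. The optimal mask then admits every action, and their convergence theorem reduces to that of ordinary Q-learning.

Fan et al. use the learned SA-REF $\psi_t$ in two ways. Masking compares its entries up to a fixed additive tolerance, so it loses all information as $\psi_t\to1$. Polarization adds $f(1-\psi_t)$ to the Q-values, where $f(0+)=-\infty$. They introduce it as a soft substitute for masking and choose $f$ empirically. The singularity, however, lets polarization see *ratios* of the vanishing numbers $1-\psi_t$. It may therefore achieve more than the mask it replaces.

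In this work, we establish how much more. We show that the unmodified tabular SA-REF update learns the optimal long-run hazard rates, without any irreducibility assumption (Lemma 4.1). Under the two sampling schemes of Section 3, polarization always converts this information into a safest policy exactly when $f$ is superlogarithmic (Theorem 4.3). Their default $10\log z$ fails this condition and can miss the optimal hazard by an arbitrarily large factor (Appendix A). With harmonic steps, we also find the exact upper limit on steepness under which reward still breaks ties correctly in irreducible MDPs (Theorem 4.5), and show that irreducibility cannot be dropped from that result (Theorem 4.6).

These guarantees are asymptotic, and no algorithm can make them polynomial. Finding a deterministic stationary policy whose hazard is within a factor $1+\varepsilon$ of optimal has minimax sample complexity $(A/h)\cdot\Theta(1/\varepsilon)^S$, up to a logarithmic factor (Theorems 5.1 and 5.3).

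## 2. Related Work

**Masking and Polarization.** Srinivasan et al. (2020) mask actions using a safety critic and a fixed threshold. Fan et al. (2025) introduce state-dependent thresholds and the polarization class studied here. Their convergence theorem concerns masks only. A logarithmic survival correction also appears in goal-conditioned RL (Li et al., 2026).

**Optimal Survival Rates.** Maximizing a survival exponent is a case of multiplicative, or risk-sensitive, dynamic programming (Howard & Matheson, 1972; Rothblum, 1984). For known models, the reducible case is classical (Zijm, 1984), and we use its decomposition into classes. Ashkenazi-Golan et al. (2019) compare policies by survival over long finite horizons. The hazard criterion is therefore not new.

**Risk-Sensitive Q-Learning.** The closest learning results are those of Borkar (2002) and Lin et al. (2026). The latter learn a survival exponent together with a performance criterion on two timescales. Both normalize the recursion by a reference entry and assume irreducibility under every policy. Yu & Heidt (2026) treat multichain models for the additive average-reward criterion. We know of no earlier result that gives growth-optimal policies for multiplicative Q-learning on arbitrary reducible models, or that characterizes polarization functions.

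**Lower Bounds and Eigenvalue Perturbation.** Mortensen & Talebi (2025) prove lower bounds exponential in the effective horizon for discounted entropic risk. Ours is exponential in the number of states. It combines the classical sensitivity of Jordan blocks (Wilkinson, 1965) with a bandit change of measure (Mannor & Tsitsiklis, 2004). The matching upper bound builds on the determinant argument of Elsner (1985), the convexity theorem of Kingman (1961), and relative perturbation bounds of the kind proved by Alfa et al. (2002).

## 3. Preliminaries

An MDP has a set $\mathcal S$ of $S$ non-crash states, an absorbing crash state $\partial$ of value zero, finite action sets, a kernel $P$, rewards $r\in[0,1]$, and a discount $\gamma\in(0,1)$. Let $\mathcal X$ be the set of state-action pairs at non-crash states. For a stationary policy $\pi$, let $P^\pi$ be its substochastic matrix on $\mathcal S$ and $V^\pi$ its discounted return. Its *survival rate* from $s$ is

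$$\rho^\pi(s)=\limsup_{n\to\infty}\big[((P^\pi)^n\mathbf 1)(s)\big]^{1/n},$$

and its *hazard* is $1-\rho^\pi(s)$. Put $\rho^*(s)=\sup_\pi\rho^\pi(s)$. For $x\in\mathcal X$, let $\rho^*(x)$ be the largest $\rho^*(j)$ over the possible successors $j\in\mathcal S$ of $x$, or $0$ if there are none.

We call $\pi$ *safest* if $\rho^\pi(s)=\rho^*(s)$ for all $s$. We call it *bi-level optimal* if it is safest and $V^\pi\ge V^{\pi'}$ for every safest $\pi'$. We compare stationary policies only, since a single initial lottery over all deterministic policies would attain the best exponent trivially.

The MDP is *transient* if every policy crashes with probability one from every state. This holds, for example, when every pair has positive crash probability. It is *irreducible* if $P^\pi$ is irreducible and nonzero for every deterministic $\pi$.

A *polarization function* is a nondecreasing $f:(0,1]\to(-\infty,0]$ with $f(1)=0$ and $f(0+)=-\infty$. Write $\phi_t=1-\psi_t$ and $v_t(s)=\max_a\phi_t(s,a)$, with $v_t(\partial)=Q_t(\partial,\cdot)=0$. Starting from $\phi_0=1$ and $Q_0=0$, the learner processes a sample $(x_t,s'_t)$ by

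$$
\begin{aligned}
\pi_t(s)&\in\arg\max_a\,\big[Q_t(s,a)+f(\phi_t(s,a))\big],\\
\phi_{t+1}(x_t)&=(1-\beta_t)\phi_t(x_t)+\beta_tv_t(s'_t),\\
Q_{t+1}(x_t)&=(1-\beta_t)Q_t(x_t)+\beta_t\big[r(x_t)+\gamma Q_t(s'_t,\pi_t(s'_t))\big].
\end{aligned}\tag{1}
$$

These are Equations (17) and (11) of Fan et al., with $\psi$ fixed at $1$ after a crash, and the tabular form of the Q-target in their Algorithm 1. Note that $\phi_t>0$ and $0\le Q_t\le1/(1-\gamma)$. We consider two sampling schemes.

- **(U)** The pairs $x_t$ are independent and uniform. The steps $\beta_t\in(0,1)$ are deterministic, with $\sum\beta_t=\infty$ and $\sum\beta_t^2<\infty$.
- **(H)** Samples follow a fixed stationary behavior policy of full support, restarted after each crash from a fixed distribution of full support. The $k$-th update of a pair uses step $1/(k+1)$.

## 4. Learning the Safest Policies by Polarization

In this section, we first identify what the SA-REF retains as it tends to one. We then determine which functions $f$ can use that information.

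### 4.1. The SA-REF in Transient MDPs

Define $(Ty)(x)=\sum_{j\in\mathcal S}P(j|x)\max_by(j,b)$.

**Lemma 4.1.** *In every finite transient MDP, under (U) or (H), almost surely $\phi_t\to0$ and*

$$\frac{(T\phi_t)(x)}{\phi_t(x)}\to\rho^*(x)\qquad\text{for all }x\in\mathcal X.$$

The proof is in Appendix B.1. Entries may vanish at different rates, so a common normalization does not suffice. We bound the growth of each entry over long windows, and then use a convexity property to pass from average to instantaneous growth.

### 4.2. Safety Optimality

**Definition 4.2.** A polarization function is *superlogarithmic* if $f(\lambda z)-f(z)\to\infty$ as $z\downarrow0$ for every $\lambda>1$.

**Theorem 4.3.** *Fix $\gamma$ and either scheme (U) or (H). The following are equivalent:*

1. *$f$ is superlogarithmic.*
2. *In every finite transient MDP, almost surely $\pi_t$ is safest for all large $t$.*

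*If the first condition fails, the second already fails in an irreducible MDP with one non-crash state.*

The proof is in Appendix B.2.

### 4.3. Reward Optimality

A very steep $f$ magnifies estimation errors between equally safe actions until they outweigh the reward. The next condition is exactly what prevents this.

**Definition 4.4.** A polarization function is *tempered* if $f(z+z^{1+b})-f(z)\to0$ as $z\downarrow0$ for every $b>0$.

**Theorem 4.5.** *Fix $\gamma$ and use scheme (H). The following are equivalent:*

1. *$f$ is superlogarithmic and tempered.*
2. *In every finite, transient, irreducible MDP, almost surely $\pi_t$ is bi-level optimal for all large $t$.*

The proof is in Appendix B.3. The first two rows below are the families proposed by Fan et al., with any $c>0$.

| $f(z)$ | Superlogarithmic | Tempered |
|---|---|---|
| $c\log z$ | no | yes |
| $1-z^{-c}$ | yes | no |
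| $-\log^2z$ | yes | yes |

**Theorem 4.6.** *There is a reducible transient MDP with three non-crash states in which all policies have the same crash-time distribution and the following holds. Under (H), every superlogarithmic $f$ settles, with positive probability, on a policy with return $0$ from a state where return $1$ is available.*

The proof is in Appendix B.4. With Theorem 4.3, this shows that under (H) no polarization function achieves both levels in all finite transient MDPs.

## 5. The Sample Complexity of Maximal Safety

We now allow arbitrary learners with a generative model. Write $h^\pi=1-\operatorname{spr}(P^\pi)$, where $\operatorname{spr}$ is the spectral radius. This is the hazard from any initial distribution of full support. Let $h^*=\min_\pi h^\pi$, which a deterministic policy attains (Appendix B.1). Assume $S\ge2$ and $A\ge2$ actions per state. A learner is *$(\varepsilon,\delta)$-correct* on an MDP if, with probability at least $1-\delta$, it outputs a deterministic stationary $\hat\pi$ with $h^{\hat\pi}\le(1+\varepsilon)h^*$.

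### 5.1. An Exponential Lower Bound

**Theorem 5.1.** *Let $0<h\le1/2$, $0<\varepsilon\le1/4$ and $0<\delta<1/4$. Suppose a learner makes at most $N$ adaptive queries and is $(\varepsilon,\delta)$-correct on every irreducible MDP of this size with $h^*=h$. Then*

$$N\ge\frac{A}{16h}\left(\frac1{2\varepsilon}\right)^{S}\log\frac1{4\delta}.$$

*If randomized stationary outputs are allowed and $\varepsilon\le1/(6S)$, the bound holds with $3S\varepsilon$ in place of $2\varepsilon$.*

The proof is in Appendix B.5.

### 5.2. A Matching Upper Bound

An eigenvalue can move by the $S$-th root of a perturbation. Applied directly to sampling errors of order $n^{-1/2}$, this gives only $\varepsilon^{-2S}$ samples. The next lemma halves the exponent and gives the right dependence on $h$.

**Lemma 5.2.** *Let $P,\hat P$ be substochastic $S\times S$ matrices, $S\ge2$. Let $p_{ij},\hat p_{ij}$ denote their off-diagonal entries and crash probabilities. Put $h=1-\operatorname{spr}P$ and $\hat h=1-\operatorname{spr}\hat P$. If $h>0$, $0<\xi\le10^{-4}$, and*

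$$\big(\sqrt{\hat p_{ij}}-\sqrt{p_{ij}}\big)^2\le h\xi^S\qquad\text{for all }i\text{ and }j\in(\mathcal S\cup\{\partial\})\setminus\{i\},$$

*then $|\hat h-h|\le2000\,\xi h$.*

**Theorem 5.3.** *Let $\varepsilon,\delta\in(0,1)$ and $h>0$. Draw*

$$n=\left\lceil\frac1h\left(\frac{10^4}{\varepsilon}\right)^{S}\log\frac{2S^2A}{\delta}\right\rceil$$

*samples from each pair, and output a deterministic policy of least empirical hazard. This learner is $(\varepsilon,\delta)$-correct on every MDP with $h^*\ge h$.*

Both proofs are in Appendix B.6. The total is $SAn$ samples, and the factor $S$ can be absorbed into the base.

## 6. Conclusions

In finite transient MDPs, polarization can deliver a safety guarantee that masking cannot, and the behavior of $f$ near zero determines exactly when it does. The resulting objective is learnable, but its worst-case sample cost is exponential in the number of states.

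Section 4 concerns the tabular, undiscounted SA-REF under (U) and (H). It does not cover function approximation or prioritized replay. The upper bound in Section 5 is for a model-based learner, and we do not know whether (1) attains it. Hazard is a tail criterion, so our lower bound says nothing about learning to maximize expected lifetime.

## Impact Statement

This work is theoretical. Its guarantees concern learned policies and do not limit the number of crashes during training.

## A. Why Masks and Logarithms Are Not Enough

Take one non-crash state with actions $a\in\{0,1\}$. Action $a$ has reward $a$ and survives with probability $p_a$, where $0<p_1<p_0<1$ and $p_0-p_1\le(1-\gamma)/2$. Under either scheme, almost surely

$$\phi_t(0)/\phi_t(1)\to p_0/p_1,\qquad\liminf_t\,[Q_t(1)-Q_t(0)]\ge\tfrac12.\tag{2}$$

The first claim follows from Lemma 4.1, since $(T\phi_t)(a)=p_av_t$. For the second, let $\alpha_t=\beta_t/2$ under (U) and $\alpha_t=1/(t+1)$ under (H). The conditional mean increment of $Q_t(a)$ is $\alpha_t(1+o(1))[a+\gamma p_aQ_t(\pi_t)-Q_t(a)]$. The martingale parts have convergent sums, because $Q_t$ is bounded and the steps are square-summable. So $\Gamma_t=Q_t(1)-Q_t(0)$ satisfies

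$$\Gamma_{t+1}\ge(1-\alpha_t)\Gamma_t+\alpha_t\big(\tfrac12-o(1)\big)+\xi_t,$$

with $\sum\xi_t$ convergent and $\sum\alpha_t=\infty$. This gives (2).

For $f=c\log$, fix $p_1\in[(1+\gamma)/2,1)$ with $c\log(1/p_1)\le1/4$. By (2), the learner eventually always chooses action $1$, for every $p_0\in(p_1,1)$. Its hazard exceeds the optimum by the factor $(1-p_1)/(1-p_0)$, which is unbounded as $p_0\uparrow1$. A mask with fixed tolerance does no better. Since $\phi_t\to0$, it eventually admits both actions, and Q-learning then selects action $1$.

## B. Theoretical Proofs

In B.1–B.4, statements hold almost surely. Positive constants $c,C$ may depend on the MDP and the sample path unless stated otherwise.

### B.1. Proof of Lemma 4.1

**Step 1: Classes.** Draw an edge $s\to j$ if some action at $s$ can lead to $j$. For $W\subseteq\mathcal S$, let $\rho_W$ be the maximum of $\operatorname{spr}(P^\pi_W)$ over deterministic $\pi$, where $P_W^\pi$ is the restriction to $W$. If $W$ is a union of strongly connected components $K$, block triangularity gives $\rho_W=\max_K\rho_K$.

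For every $\lambda>\rho_W$ there is a positive vector $z$ with

$$\sum_{j\in W}P(j|s,a)z_j\le\lambda z_s\qquad\text{for all }s\in W\text{ and all }a.\tag{3}$$

This is standard (Veinott, 1969). Choose the deterministic $\pi$ that maximizes the sum of the entries of $z=(I-P_W^\pi/\lambda)^{-1}\mathbf 1$. Switching to an action that violates (3) would increase that sum.

It follows that $\rho^*(s)$ is the largest $\rho_K$ over components reachable from $s$. The upper bound is (3) on the reachable set. For the lower bound, keep a maximizing deterministic policy on an irreducible block of radius $\rho_K$, and follow shortest paths to that block elsewhere. In particular, $\rho^*(s)=\max_a\rho^*(s,a)$, and $\rho^*<1$ in a transient MDP.

**Step 2: A common clock.** We use the ODE method (Borkar, 2008), but with relative errors. Set $\tau_t=|\mathcal X|^{-1}\sum_{k<t}\beta_k$ under (U) and $\tau_t=\log(t+1)$ under (H). Define

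$$D(u)=\sup_{u'\ge u,\;0\le w\le1}\ \max_{x,\;j\in\mathcal S\cup\{\partial\}}\Big|\sum_{u'\le\tau_t<u'+w}\beta_t\mathbf 1[x_t=x,s'_t=j]-wP(j|x)\Big|.$$

Under (U), the martingale $\sum_t\beta_t(\mathbf 1[x_t=x,s_t'=j]-P(j|x)/|\mathcal X|)$ is bounded in $L^2$, so $D(u)\to0$. Under (H), the samples form a finite irreducible Markov chain. The count of $(x,j)$ up to time $t$ is therefore $\mu_xP(j|x)t+O(t^{2/3})$ with $\mu_x>0$. Thus $\beta_t=(1+O(t^{-1/3}))/(\mu_{x_t}t)$, and summation by parts gives $D(u)=O(e^{-u/3})$.

Write $\phi[u]=\phi_t$ for the least $t$ with $\tau_t\ge u$, and $y[u]=e^u\phi[u]$. Let $\Phi_w$ be the flow of $\dot y=Ty$. Since $T$ is Lipschitz,

$$\Phi_wy=\lim_{k\to\infty}(I+wT/k)^ky.\tag{4}$$

Hence $\Phi_w$ is monotone and positively homogeneous, and $\Phi_wy\ge y$ for $y\ge0$. Also, $Ty\le\lambda y$ implies $\Phi_wy\le e^{\lambda w}y$, and likewise with both inequalities reversed.

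Let $R(x)$ consist of $x$ and all pairs reachable from it. The maximum $M_x(u)$ of $\phi[u]$ over $R(x)$ is nonincreasing in $u$. On $[u,u+1]$, each coordinate in $R(x)$ has size and total variation $O(M_x(u))$, and so does each maximum of such coordinates. Sum the updates in (1) and integrate by parts against the discrepancy bounded by $D$. This gives the integral equation of $\dot\phi=T\phi-\phi$ on $R(x)$, with error $O(D(u)M_x(u))$. By Gronwall's inequality,

$$\big|\phi[u+w](x)-e^{-w}(\Phi_w\phi[u])(x)\big|\le CD(u)M_x(u),\qquad0\le w\le1.\tag{5}$$

Once $D(u)\le1$, this $C$ depends only on $|\mathcal X|$.

**Step 3: Each entry dominates its descendants.** For large $u$, the steps at a pair in a unit window are small and sum to $1+o(1)$. No entry therefore shrinks by more than a factor $e^{-2}$ within the window. If $P(j|x)>0$, counting the updates with outcome $j$ gives

$$\phi[u+1](x)\ge\tfrac12e^{-4}P(j|x)\,\phi[u](j,b)\qquad\text{for every }b.$$

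Following paths of length at most $|\mathcal X|$ yields $\phi[u+|\mathcal X|](x)\ge cM_x(u)$. Since $M_x$ is nonincreasing, for large $u$,

$$\phi[u](x)\ge cM_x(u).\tag{6}$$

Combining (5) and (6), coordinatewise,

$$y[u+w]=(1+O(D(u)))\,\Phi_wy[u],\qquad0\le w\le1.\tag{7}$$

By monotonicity and homogeneity, (7) can be iterated. For every $\epsilon>0$ and all large $u$, the relative error over any duration $w\ge0$ is at most a factor $e^{\pm\epsilon(w+1)}$.

**Step 4: Growth over long windows.** Fix $x$ and put $\rho=\rho^*(x)$. We claim that for each $\epsilon>0$ there is $C$ such that, for all large $u$ and all $w\ge0$,

$$C^{-1}e^{(\rho-\epsilon)w}\le\frac{y[u+w](x)}{y[u](x)}\le Ce^{(\rho+\epsilon)w}.\tag{8}$$

Let $J$ be the set of states reachable after $x$. Apply (3) to $J$ with $\lambda=\rho+\epsilon/2$, and set $Z(s,a)=z_s$. If the state of $x$ is outside $J$, also choose $Z(x)$ large. Then $TZ\le\lambda Z$ on $R(x)$. By (6), $y[u]\le Cy[u](x)Z$ there, so (7) gives the upper bound.

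If $\rho=0$, the lower bound follows from $\Phi_wy\ge y$. Suppose $\rho>0$, and let $B$ be the union of the components $K\subseteq J$ with $\rho_K=\rho$. Write $m_K(u)$ and $m_B(u)$ for the maxima of $y[u]$ over pairs at $K$ and at $B$.

For such a $K$, take a maximizing policy $\pi$ and a nonnegative Perron vector $g$ of $P_K^\pi$. Put $Y(s,\pi(s))=g_s$ on $K$, and $Y=0$ elsewhere. Then $TY\ge\rho Y$. Every pair in the support of $Y$ reaches all pairs at $K$, so (6) gives $y[u]\ge c\,m_K(u)Y$. By (7), and taking the maximum over $K$,

$$m_B(u+w)\ge c\,e^{(\rho-\epsilon)w}m_B(u).\tag{9}$$

It remains to show that $y[u](x)$ is within constant factors of $m_B(u)$. One direction is (6). For the other, apply (3) to $W=J\setminus B$ with some $\lambda\in(0,\rho)$, and define weights $Z$ on the pairs at $W$ and on $x$ as before. Let $N(u)$ be the maximum of $y[u]/Z$ over these pairs. By (6), entries at $B$ remain $O(m_B(u))$ during one unit of the flow. Gronwall's inequality and (7) give

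$$N(u+1)\le e^{\lambda+\epsilon}N(u)+Cm_B(u).$$

We may assume $\lambda+\epsilon<\rho-\epsilon$. Iterate this inequality from a fixed unit interval, and bound each earlier value of $m_B$ by (9). The resulting geometric series gives $N(u)\le Cm_B(u)$. This proves (8), and in particular

$$\phi[u](x)=e^{(\rho^*(x)-1+o(1))u}\to0.\tag{10}$$

**Step 5: Instantaneous growth.** Fix $L>0$ and $\theta\in(0,1)$. Let $F(w)=(\Phi_wy[u-L])(x)$. Functions whose logarithm is convex in $\log w$ are closed under sums, products, maxima and limits. By (4), $F$ is such a function. Therefore

$$\frac{\log F(L)-\log F((1-\theta)L)}{-\log(1-\theta)}\le\frac{LF'(L)}{F(L)}\le\frac{\log F((1+\theta)L)-\log F(L)}{\log(1+\theta)}.$$

By (7) and (8), as $u\to\infty$, both numerators are within $\epsilon\theta L+\log C+o(1)$ of $\rho\theta L$. By (7), also $F'(L)/F(L)=(1+o(1))(Ty[u])(x)/y[u](x)$. Divide by $L$, and let $u\to\infty$, $L\to\infty$, $\epsilon\to0$ and $\theta\to0$, in that order. □

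### B.2. Proof of Theorem 4.3

**Sufficiency.** The selection rule gives

$$f(v_t(s))-f(\phi_t(s,\pi_t(s)))\le1/(1-\gamma).$$

Since $\phi_t\to0$ and $f$ is superlogarithmic, $\phi_t(s,\pi_t(s))/v_t(s)\to1$. By (10), eventually $\rho^*(s,\pi_t(s))=\rho^*(s)$. Lemma 4.1 then gives

$$(P^{\pi_t}v_t)(s)=(\rho^*(s)+o(1))\,v_t(s).$$

Fix $\rho>0$ and let $U=\{s:\rho^*(s)=\rho\}$. A successor $j\notin U$ of $s\in U$ has a smaller rate, so $v_t(j)=o(v_t(s))$ by (10). Hence $P_U^{\pi_t}v_t\ge(\rho-o(1))v_t$ on $U$. Iterating this inequality at fixed $t$, with $0<v_t\le1$, shows $\rho^{\pi_t}(s)\ge\rho-o(1)$ for every $s\in U$. There are finitely many deterministic policies, so eventually $\rho^{\pi_t}(s)=\rho$. States with $\rho^*(s)=0$ impose no condition.

**Necessity.** Suppose $f(\lambda z_k)-f(z_k)$ stays bounded for some $\lambda>1$ and $z_k\downarrow0$. Split each interval $[z_k,\lambda z_k]$ geometrically into a large fixed number of pieces, and keep the piece with the least increment. After renaming, $f(\lambda z_k)-f(z_k)\le1/4$.

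Use the MDP of Appendix A with $p_0/p_1<\lambda$. Let $t$ be the last time with $\phi_t(1)\ge z_k$. Then $\phi_t(1)\le z_k/(1-\beta_t)$, and $t\to\infty$ as $k\to\infty$. By (2), for large $k$ both entries of $\phi_t$ lie in $[z_k,\lambda z_k]$, while $Q_t(1)-Q_t(0)>1/4$. The more dangerous action is thus selected infinitely often. □

### B.3. Proof of Theorem 4.5

**Sufficiency.** By irreducibility, $\rho^*$ is a constant $\rho>0$. Let $g>0$ be the Perron vector of a safest deterministic policy, and set $G(x)=\rho^{-1}\sum_jP(j|x)g_j>0$. We have $G(s,a)\le g_s$, since switching to a violating action would increase the spectral radius. Thus $TG=\rho G$. Put

$$\mathcal C(s)=\{a:G(s,a)=g_s\}.$$

Multiplying $P^\pi g\le\rho g$ by the positive left Perron vector of $P^\pi$ shows that a stationary $\pi$ is safest exactly when it is supported on $\mathcal C$.

We next show that $\phi[u]$ aligns with $G$ exponentially fast. Along the flow, define $\ell(x)=e^{-\rho w}y(x)/G(x)$ and $\omega_j=e^{-\rho w}\max_ay(j,a)/g_j$. Then

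$$\dot\ell(x)=\rho\Big(\sum_j\tilde P(j|x)\omega_j-\ell(x)\Big),\qquad\min_a\ell(j,a)\le\omega_j\le\max_a\ell(j,a),$$

where $\tilde P(j|x)=P(j|x)g_j/(\rho G(x))$ is stochastic. If $\ell$ starts with minimum $m$ and maximum $M$, it stays in $[m,M]$.

Order the states $s_1,\dots,s_S$ so that, for $k\ge2$, every action at $s_k$ has an earlier state as a possible successor. If such an ordering could not be continued, the remaining states would be closed under some policy, contradicting irreducibility.

Suppose $\omega_{s_1}\ge(m+M)/2$ on at least half of $[0,1]$. For every successor $j$ of $x$,

$$\ell(x)\big|_w-m\ge\rho\tilde P(j|x)\int_0^we^{-\rho(w-\sigma)}(\omega_j(\sigma)-m)\,d\sigma.$$

By induction on $k\ge2$, all pairs at $s_k$, and hence $\omega_{s_k}$, are at least $m+c(M-m)$ throughout $[k-1,S]$. Each pair at $s_1$ has some successor, so the same bound holds for it at time $S$. In the opposite case, the symmetric argument lowers the maximum by $c(M-m)$.

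Let $\Delta(u)=\max(\phi[u]/G)/\min(\phi[u]/G)-1$, which is bounded by (6). The contraction and (7) give $\Delta(u+S)\le(1-c)\Delta(u)+O(e^{-u/3})$. So $\Delta$ decays exponentially. By (10), $\phi[u]\ge e^{-u}$ eventually. Hence, for some $b>0$, eventually $\Delta(u)\le\min_x\phi[u](x)^b$.

Because $f$ is superlogarithmic, actions outside $\mathcal C(s)$ are eventually never selected. Because $f$ is tempered, the polarization terms of actions inside $\mathcal C(s)$ differ by $o(1)$. Therefore

$$Q_t(s,\pi_t(s))=\max_{a\in\mathcal C(s)}Q_t(s,a)-o(1).\tag{11}$$

We use Lemma 1 of Singh et al. (2000). It states that a finite-dimensional recursion $e_{t+1}=(1-\alpha_t)e_t+\alpha_tH_t$ tends to zero almost surely under three conditions: each coordinate has Robbins–Monro steps in $[0,1]$; the conditional variances of $H_t$ are bounded; and $\|\mathbb E[H_t\mid\text{past}]\|_\infty\le\gamma\|e_t\|_\infty+o(1)$ almost surely.

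By (11), this applies to $e_t=Q_t-Q^{\mathcal C}$, where $Q^{\mathcal C}$ is the fixed point of the Bellman operator masked by $\mathcal C$. So $Q_t\to Q^{\mathcal C}$. By (11) again, $\pi_t$ is eventually greedy for $Q^{\mathcal C}$ within $\mathcal C$, and hence bi-level optimal.

**Necessity.** Theorem 4.3 forces $f$ to be superlogarithmic. Suppose it is not tempered. Then $f(z_k+z_k^{1+b})-f(z_k)\ge\kappa$ for some $b>0$, $\kappa\in(0,1]$ and $z_k\downarrow0$.

Define an MDP $\mathcal M_\zeta$ on $\{0,1,2\}$ for $0\le\zeta<1/6$.

- States $1$ and $2$ each have one action. It stays put with probability $1/2$, moves to $0$ with probability $\zeta(\frac12+\zeta)$, and otherwise crashes.
- At state $0$, action $a$ moves to $(1,2)$ with probabilities $(\frac34,\frac14)$. Action $a'$ uses $(\frac14,\frac34)$.

All policies have the same crash-time law, and $\rho^*=\frac12+\zeta$. Take $0<\zeta<\min\{b/3,1/6\}$, so that the MDP is irreducible. Give $a'$ reward $\kappa(1-\gamma)/2$ and all other pairs reward zero. Then $0\le Q_t\le\kappa/2$, and only $a'$ is bi-level optimal.

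Put $E=\phi(1)-\phi(2)$ and $E_0=\phi(0,a)-\phi(0,a')$. Under $\dot\phi=T\phi-\phi$, the quantity $E$ decays as $e^{-w/2}$ and $E_0-E$ decays as $e^{-w}$. By (10), the errors in (5) are $O(e^{-2u/3})$. Summing them shows that there is a random limit $\Lambda$ with

$$e^{u/2}E[u]=\Lambda+O(e^{-u/6}),\qquad e^{u/2}E_0[u]\to\Lambda.\tag{12}$$

**Claim.** $\Pr(\Lambda>0)>0$.

*Proof of Claim.* Take a typical sample path and a large $u_0$. During clock times $[u_0-1,u_0)$, replace every transition out of state $2$ by a crash, followed by a restart at the state originally visited next. The sequence of pairs and steps is unchanged. By monotonicity, the modified table $\tilde\phi$ is at most $\phi$. Thus (12) holds for the modified path for $u\ge u_0$, with an error constant independent of $u_0$.

During the window, $\tilde\phi(2)$ is multiplied by $e^{-1+o(1)}$, and $\tilde\phi(1)$ by at least $e^{-1/2-o(1)}$. At its start their ratio is $1+o(1)$, by the alignment proved above, which does not involve $f$. By (10), $e^{u_0/2}\tilde E[u_0]\ge e^{(\zeta-o(1))u_0}$. So the modified limit is positive for large $u_0$.

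The modification replaces a finite prefix by another of positive probability with the same next pair. The conditional law of the future is unchanged, and there are countably many such replacements. If $\{\Lambda>0\}$ were null, the set of paths that can be modified into it would therefore be null. We have shown that this set has probability one, which proves the claim.

On $\{\Lambda>0\}$, (10) and (12) give

$$\phi[u](0,a)/\phi[u](0,a')=1+e^{-(\zeta+o(1))u}.$$

Let $t$ be the first time with $\phi_t(0,a')\le z_k$, and put $u=\tau_t$. Then $\phi_t(0,a')\ge(1-O(e^{-u}))z_k$, and (10) gives $z_k^b\le e^{-bu/3}$ for large $k$. Since $\zeta<b/3$, we obtain $\phi_t(0,a)\ge z_k+z_k^{1+b}$ for large $k$. The polarization advantage of $a$ is then at least $\kappa$, which exceeds every Q-difference. So $a$ is selected infinitely often with positive probability. □

### B.4. Proof of Theorem 4.6

Use $\mathcal M_0$ from B.3, with reward $1$ for $a'$ and zero elsewhere. The errors in (7) are summable under (H), so $e^{u/2}\phi[u](i)\to\Lambda_i\in(0,\infty)$ for $i=1,2$.

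Here $\phi_t(i)$ is the product of the factors $1-\beta_k$ over earlier crashes from $i$. Replace self-loops at state $2$ by crashes followed by restarts at $2$. The steps of these self-loops have infinite sum, so finitely many replacements make $\Lambda_2$ as small as we wish, without changing $\Lambda_1$. The null-set argument of B.3 gives $\Pr(\Lambda_1>\Lambda_2)>0$. On that event, Lemma 4.1 yields

$$\frac{\phi_t(0,a)}{\phi_t(0,a')}\to\frac{3\Lambda_1+\Lambda_2}{\Lambda_1+3\Lambda_2}>1.$$

A superlogarithmic $f$ then selects $a$ for all large $t$. □

### B.5. Proof of Theorem 5.1

Put $d=h/(1-2\varepsilon)\le2h$, $\eta=d(2\varepsilon)^S$ and $\eta'=d\varepsilon^S$. Every action stays put with probability $1-d$. At a state $i<S$ it otherwise moves to $i+1$. At state $S$, action $a$ returns to state $1$ with probability $\eta_a$ and crashes with probability $d-\eta_a$. In model $0$, all $\eta_a=\eta'$. Model $k\in\{1,\dots,A\}$ changes only $\eta_k$ to $\eta$. All these models are irreducible.

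Each $P^\pi$ is $(1-d)I$ plus a weighted cycle. If the return probability under $\pi$ is $\bar\eta$, then

$$h^\pi=d\big(1-(\bar\eta/d)^{1/S}\big).\tag{13}$$

In model $k$, action $k$ gives hazard $h$. Every other action gives $h(1-\varepsilon)/(1-2\varepsilon)>(1+\varepsilon)h$. A correct learner must therefore identify $k$.

In model $0$, at least $A-1\ge A/2$ actions are output at state $S$ with probability at most $1/2$. One of them, say $k$, is queried there at most $2N/A$ times in expectation. Since $\eta\le d/4$, one such query has relative entropy at most $d\log\frac d{d-\eta}\le2\eta$ from model $0$ to model $k$. All other queries contribute zero.

The event $\hat\pi(S)\ne k$ has probability at least $1/2$ in model $0$ and at most $\delta$ in model $k$. The chain rule and data processing give

$$\frac{4N\eta}{A}\ge\frac12\log\frac1\delta-\log2=\frac12\log\frac1{4\delta}.$$

Substituting $\eta\le2h(2\varepsilon)^S$ proves the bound.

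For randomized outputs, build the same models with $\theta=3S\varepsilon\le1/2$ in place of $2\varepsilon$. In model $k$, a policy with $\pi(k|S)\le1/2$ has $\bar\eta\le5\eta/8$. By (13),

$$h^\pi/h\ge1+\theta\big(1-(5/8)^{1/S}\big)\ge1+\frac{3\theta}{8S}>1+\varepsilon.$$

So the most likely action of a correct output identifies $k$, and the same argument applies. □

### B.6. Proofs of Lemma 5.2 and Theorem 5.3

**Proof of Lemma 5.2.** For nonnegative parameters $p$, let $L(p)$ have off-diagonal entries $-p_{ij}$ and diagonal entries $\sum_{j\ne i}p_{ij}$, where the sum includes $\partial$. Thus $L(p)=I-P$. For a matrix $B$ with nonnegative off-diagonal entries, let $\alpha(B)$ be its largest real eigenvalue. It is nondecreasing in every entry, and $h=-\alpha(-L(p))$.

Set $\kappa=h\xi^S$ and $\theta=S^2\kappa/(100\xi^2)$. Then $\kappa\le\theta$. Since $S^3\xi^{S-2}\le8$, also $4S\theta\le h$. Call a parameter *large* if $p_{ij}\ge\theta$, and *small* otherwise. We pass from $-L(p)$ to $-L(\hat p)$ in three steps.

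**Step 1: Large parameters.** Replace the large parameters by their hatted values, obtaining $p^{(1)}$. Each changes by a factor within $(1\pm10\xi/S)^2$, and hence within $e^{\pm21\xi/S}$.

By the all-minors matrix-tree theorem (Chaiken, 1982), $\det L(p)$ and the entries of its adjugate are homogeneous polynomials in $p$ with nonnegative coefficients, of degrees $S$ and $S-1$. So each entry of the nonnegative matrix $L^{-1}$ changes by a factor within $e^{\pm42\xi}$. As $1/h=\operatorname{spr}(L^{-1})$, the value $h_1=-\alpha(-L(p^{(1)}))$ satisfies $|h_1-h|\le43\xi h$.

**Step 2: Small off-diagonal entries.** We replace these while holding the diagonal of $-L(p^{(1)})$ fixed. In every matrix $B$ used below, the small entries lie in $[0,4\theta]$, so the row sums are at most $h$. Consequently $R(B)=h(2hI-B)^{-1}$ is substochastic, with spectral radius

$$\sigma(B)=\frac{h}{2h-\alpha(B)}.$$

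For substochastic $R,R'$ with $\lambda=\operatorname{spr}R'\ge\operatorname{spr}R$, multilinearity in the rows gives

$$(\lambda-\operatorname{spr}R)^S\le|\det(\lambda I-R)|=|\det(\lambda I-R)-\det(\lambda I-R')|\le S2^{S-1}\|R-R'\|_\infty.$$

The resolvent identity gives $\|R(B)-R(B')\|_\infty\le\|B-B'\|_\infty/h$. So if the entries of $B$ and $B'$ differ by at most $q$, then

$$|\sigma(B)-\sigma(B')|\le2(S^2q/h)^{1/S}\le5(q/h)^{1/S}.\tag{14}$$

Group the small off-diagonal entries by size. Group $0$ has $p_{ij}<4\kappa$, and group $k\ge1$ has $4^k\kappa\le p_{ij}<4^{k+1}\kappa$. We replace one group at a time. Entries in group $0$ move by at most $9\kappa$, so by (14) they change $\sigma$ by at most $15\xi$.

For $k\ge1$ and $w\in[-1,1]$, let $g(w)$ be the value of $\sigma$ after multiplying the entries of group $k$ by $4^w$. Kingman (1961) proved that the spectral radius of a nonnegative matrix with log-convex entries is log-convex. Applying this after adding a multiple of $I$ shows that $\alpha$ is convex in $w$. Hence $g$ is convex and nondecreasing.

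The actual replacement multiplies each entry by a factor within $(1\pm2^{-k})^2$, and hence within $4^{\pm w_k}$, where $w_k=2^{1-k}$. By monotonicity, convexity and (14), it changes $\sigma$ by at most

$$w_k\,(g(1)-g(0))\le2^{1-k}\cdot5\,(3\cdot4^{k+1})^{1/S}\xi\le35\cdot2^{-k(1-2/S)}\xi.$$

For $S\ge3$, we have $\sum_{k\ge1}2^{-k(1-2/S)}<4$. For $S=2$, at most two groups are nonempty. In both cases the total change in $\sigma$ is at most $155\xi$.

Initially $\sigma=h/(2h+h_1)\ge0.332$, so finally $\sigma\ge0.316$. Since $-\alpha=h(1/\sigma-2)$, this step changes $-\alpha$ by at most $1500\xi h$.

**Step 3: The diagonal.** It remains to account for the small parameters on the diagonal. Each diagonal entry, and hence $\alpha$, moves by at most

$$3S\sqrt{\theta\kappa}=0.3\,S^2\xi^{S-1}h\le1.2\,\xi h.$$

The three changes sum to less than $2000\xi h$. □

**Proof of Theorem 5.3.** A binomial proportion $\hat p$ from $n$ trials satisfies $\Pr(|\sqrt{\hat p}-\sqrt p|\ge c)\le2e^{-nc^2}$ (Okamoto, 1959). Take $\xi=\varepsilon/10^4$. By a union bound, with probability at least $1-\delta$, all $S^2A$ off-diagonal and crash parameters satisfy $(\sqrt{\hat p}-\sqrt p)^2\le h\xi^S$.

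Every deterministic policy has $h^\pi\ge h$, so Lemma 5.2 applies to all of them on this event. It gives $|\hat h^\pi-h^\pi|\le\varepsilon h^\pi/5$. The empirical minimizer therefore satisfies

$$h^{\hat\pi}\le\frac{1+\varepsilon/5}{1-\varepsilon/5}\,h^*\le(1+\varepsilon)h^*.\qquad\square$$
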